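# The Logarithmic Limit Of Penalty Methods For Asymptotically Well Behaved Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which convex monotone penalties turn approximate stationarity into approximate optimality on all strictly feasible, asymptotically well behaved convex programs of finite value. The worst limiting error is computed exactly and is attained in three variables. For a barrier with kernel $\theta$ applied to the oriented distance, this error is zero if $s\theta'(s)$ is bounded, as for the logarithm, and infinite otherwise. We also show that the conditions on multipliers and constraint values in the relaxed Kuhn-Tucker system of El Maghri and Radi cannot be weakened. For linear programs over the powers of a solid pointed cone in finite dimension, a kernel with $s|\theta'(s)|\to\infty$ at $0$ gives convergence for all parameter sequences if and only if the cone is polyhedral.

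## 1 Introduction

A small subgradient of a convex function need not indicate a nearly minimal value when the iterates are unbounded. Auslender and Crouzeix [5] characterized the functions for which it does, and called them asymptotically well behaved; see also [3], and [9] for constrained problems. El Maghri and Radi [10] studied this property on a set defined by a cone constraint. They proved that complementarity may be required only in the limit. They deduced that approximately stationary points of a logarithmic barrier, built on the oriented distance, are minimizing for every well behaved program.

Under compactness assumptions the logarithm plays no special role. Bounded diagonally stationary sequences are treated for general approximations in [12]. The frameworks [2, 4, 6] cover logarithmic barriers, inverse barriers and exterior penalties together when the optimal set is compact. Logarithmic and power kernels are also treated together in the recent infinite dimensional work [7]. One might therefore expect the results of [10] to extend to these other methods.

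We show that they do not, and we find the exact limit. In Section 3, an arbitrary sequence of multipliers and constraint values is realized by a program in $\mathbb R^3$ with sharp minima. Consequently the conditions imposed on these data in [10] are the weakest possible. Section 4 gives the worst limiting error of any sequence of convex monotone penalties on well behaved programs. Tighter prescribed tolerances do not reduce this error.

Section 5 shows that the obstruction persists with linear data. Every nonpolyhedral solid pointed cone in finite dimension carries one linear program, in eight variables, which defeats all kernels with $s|\theta'(s)|\to\infty$ at $0$, provided that the ratios $r_{n+1}/r_n$ of the barrier parameters stay away from zero. For cones with a curved piece of boundary, such as the Lorentz and semidefinite cones, we characterize the admissible kernels with no such proviso. These negative results concern what the stationarity test certifies, rather than exact minimizers or a particular inner solver.

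## 2 Definitions and Preliminaries

Let $X$ be a reflexive Banach space. Let $Y$ be a Banach space ordered by a closed convex cone $Y_+\ne Y$ with nonempty interior and positive polar cone $Y_+^*$. We fix $e\in\operatorname{int}Y_+$ with $\|e\|=1$. The symbol $\Gamma_0$ denotes the proper convex l.s.c. functions, and $a^+=\max(a,0)$.

A *program* consists of $f\in\Gamma_0(X)$ and a $Y_+$-convex map $G:X\to Y\cup\{+\infty\}$ whose feasible set $S=\{x:G(x)\in-Y_+\}$ is closed. We write $f_{|S}$ for the function equal to $f$ on $S$ and to $+\infty$ elsewhere, and
$$v=\inf_S f,\qquad S_\lambda(f)=\{x\in S:f(x)\le\lambda\},\qquad \mathcal L(\cdot,\mu)=f+\mu\circ G .$$
A sequence $(x^n)$ is *minimizing* if $f(x^n)\to v$.

DEFINITION 1. Consider a program satisfying the Slater condition, that is, $G(a)\in-\operatorname{int}Y_+$ for some $a\in\operatorname{dom}f$. It is

- *well behaved* if $v$ is finite and $d(0,\partial f_{|S}(x^n))\to0$ implies $f(x^n)\to v$;
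- *sharp* if $v=0$ is attained and $d(x,S_0(f))\le f(x)$ for all $x\in S$.

Sharpness is a normalized form of the weak sharp minima of [8]. A sharp program is well behaved: if $c\in\partial f_{|S}(x)$, then $f(x)\le\|c\|\,d(x,S_0(f))\le\|c\|f(x)$, so $\|c\|<1$ forces $f(x)=0$.

THEOREM 1 ([3, 5], in the form of [10, Corollary 1]). If the program is well behaved and $\lambda>v$, there is $l>0$ such that $l\,d(x,S_\lambda(f))\le(f(x)-\lambda)^+$ for all $x\in S$.

The next lemma is a quantitative form of the argument for [10, Theorem 2].

LEMMA 1. Let the program be well behaved, let $\varepsilon_n\to0^+$, and let $(\gamma_n)$ be bounded and nonnegative. If $x^n\in S$ and
$$f(x^n)\le f(p)+\gamma_n+\varepsilon_n\|x^n-p\|\qquad(\forall p\in S),\tag{1}$$
then $\limsup|f(x^n)-v|\le\limsup\gamma_n$.

PROOF. Fix $\lambda>v$ and take the infimum over $p\in S_\lambda(f)$. Theorem 1 gives $(1-\varepsilon_n/l)(f(x^n)-\lambda)^+\le\gamma_n$. Let $n\to\infty$ and then $\lambda\searrow v$. ∎

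## 3 The Limit of Kuhn-Tucker Relaxations

Example 1 of [10], taken from [5], shows that the gradient of $z_1^2/z_2$ tends to zero along a parabola. We use the same geometry to prescribe data independently at distant points.

THEOREM 2. Let $(y^n,\mu^n)\in Y\times Y_+^*$ and $\varepsilon_n>0$ be arbitrary, $n\ge1$. There are a sharp program on $\mathbb R^3$, with $f$ and $G$ finite and continuous, and points $x^n$ such that
$$G(x^n)=y^n,\qquad d(0,\partial\mathcal L(x^n,\mu^n))\le\varepsilon_n\qquad(\forall n),$$
and such that the following holds.

1. If all $y^n$ lie in $-Y_+$, then $f(x^n)=-\langle\mu^n,y^n\rangle$ for all $n$.
2. Otherwise, $f(x^n)=n$ for every $n$ in $J=\{n:y^n\notin-Y_+\}$.

PROOF. Put $t_n=-\langle\mu^n,y^n\rangle\ge0$ in case 1, and $t_n=0$ in case 2. Put $N_n=2+n/t_n$ if $t_n>0$, and $N_n=1$ otherwise. For $n\in J$, separation gives $\zeta_n\in Y_+^*$ with $\langle\zeta_n,y^n\rangle=n$. For the other indices let $\zeta_n=0$.

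Choose successively $R_1\ge2$ and $R_{n+1}\ge4R_n$ so large that the numbers
$$M_n=2\ln R_n>1,\qquad \alpha_n=R_n^{-2}+5(M_n+\|y^n\|)/R_n$$
satisfy
$$M_ne+N_ny^n\in Y_+,\qquad(\|\mu^n\|+\|\zeta_n\|)\,\alpha_n\le\varepsilon_n.\tag{2}$$
Write $x=(t,z)\in\mathbb R\times\mathbb R^2$ and set
$$z^n=(R_n,R_n^2),\qquad x^n=(t_n,z^n),\qquad \ell_n(z)=-1+\frac{4z_1}{R_n}-\frac{2z_2}{R_n^2}.$$
Then $\ell_n(z^j)=1-2(R_j/R_n-1)^2$, which equals $1$ for $j=n$ and is negative for $j\neq n$. Moreover $\|\nabla\ell_n\|\le5/R_n$, and $\ell_n\to-1$ uniformly on bounded sets.

Let $q(z)=-\ln z_2$ for $z_2\ge1$ and $q(z)=1-z_2$ for $z_2\le1$. Define
$$G(t,z)=q(z)e+\sum_n\ell_n(z)^+(M_ne+N_ny^n)+\sum_{n:\,t_n>0}\Big(N_n\ell_n(z)-\frac t{t_n}\Big)^+(-y^n).$$
Both sums are locally finite, the second because $N_nt_n\ge n$. Each term is a convex function times an element of $Y_+$. Hence $G$ is continuous and $Y_+$-convex. The Slater condition holds, since $G(0,0,2)=-(\ln2)e$.

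Near $x^n$ only the summands of index $n$ survive, and
$$G(t,z)=\big(q(z)+M_n\ell_n(z)\big)e+\begin{cases}(t/t_n)\,y^n&\text{if }t_n>0,\\ \ell_n(z)\,y^n&\text{if }t_n=0.\end{cases}\tag{3}$$
Thus $G(x^n)=y^n$, and the derivative of $G$ in $z$ at $x^n$ has norm at most $\alpha_n$.

*Case 1.* Let $C=S\cap\{t=0\}$ and $f=d(\cdot,C)$. This program is sharp. The vector $G(0,z^n)$ equals $0$ if $t_n>0$ and $y^n$ if $t_n=0$. So $(0,z^n)\in C$ and $f(x^n)=t_n$.

If $t_n>0$, then $(1,0,0)\in\partial f(x^n)$ because $f\ge t$ everywhere, while (3) shows that the derivative of $\mu^n\circ G$ in $t$ is $-1$. If $t_n=0$, then $0\in\partial f(x^n)$ and this derivative is $0$. In either case $d(0,\partial\mathcal L(x^n,\mu^n))\le\|\mu^n\|\alpha_n\le\varepsilon_n$.

*Case 2.* Now $G$ does not depend on $t$. For $n\in J$, the tangent of the convex function $\zeta_n\circ G$ at $z^n$ is
$$\tau_n(z)=\langle\zeta_n,e\rangle\big(1-M_n-z_2/R_n^2+M_n\ell_n(z)\big)+n\ell_n(z).$$
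It is nonpositive on $S$, since $\tau_n\le\zeta_n\circ G$. It equals $n$ at $z^n$ and is negative at every other $z^j$. On a given bounded set it is negative for all large $n$.

Therefore $f=|t|+\sum_{n\in J}\tau_n^+$ is finite and convex, and equals $|t|$ on $S$. The program is sharp, and $f(x^n)=n$ for $n\in J$. For every $n$, the set $\partial f(x^n)$ contains an element of norm at most $\|\zeta_n\|\alpha_n$. We conclude by (2). ∎

COROLLARY 1. For a sequence $(y^n,\mu^n)$ in $Y\times Y_+^*$, the following are equivalent.

(a) In every well behaved program, every sequence satisfying $G(x^n)=y^n$ for large $n$ and $d(0,\partial\mathcal L(x^n,\mu^n))\to0$ is minimizing.

(b) $y^n\in-Y_+$ for large $n$, and $\langle\mu^n,y^n\rangle\to0$.

PROOF. The implication (b)⇒(a) is due to [10]. It follows from Lemma 1, because the subgradient inequality for $\mathcal L(\cdot,\mu^n)$ gives (1) with $\gamma_n=-\langle\mu^n,y^n\rangle$.

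Assume (a). Case 2 of Theorem 2 shows that $J$ is finite. After discarding finitely many terms, case 1 shows that $\langle\mu^n,y^n\rangle\to0$. ∎

## 4 The Exact Error of a Penalty Method

By a *penalty* we mean a $Y_+$-nondecreasing function $\Phi\in\Gamma_0(Y)$. Its subgradients belong to $Y_+^*$. If $y\in\operatorname{dom}\Phi$, then $\Phi\le\Phi(y)$ on $y-Y_+$. Hence $\Phi$ is continuous and subdifferentiable at $y-\beta e$ for every $\beta>0$.

Given penalties $\Phi_n$, put $f_n=f+\Phi_n\circ G$. A sequence is *diagonally stationary* if $d(0,\partial f_n(x^n))\to0$.

DEFINITION 2. The *gap* of a penalty $\Phi$ is
$$\gamma(\Phi)=\sup\{-\langle\mu,y\rangle:y\in Y,\ \mu\in\partial\Phi(y)\}$$
if $\operatorname{dom}\Phi\subset-Y_+$, and $\gamma(\Phi)=+\infty$ otherwise.

For $r$ times a logarithmically homogeneous barrier of parameter $\nu$, this is the familiar duality gap $r\nu$ of [13].

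LEMMA 2. If $\gamma=\gamma(\Phi)$ is finite, then
$$\Phi(sy)\le\Phi(y)-\gamma\ln s\qquad(y\in\operatorname{dom}\Phi,\ 0<s\le1).$$

PROOF. Suppose first that $\Phi$ is continuous at $y$, and put $\psi(s)=\Phi(sy)$. The chain rule gives $\partial\psi(s)\subset[-\gamma/s,0]$ for $s>0$. Integration yields the inequality for $s_0<s\le1$, where $s_0=\inf\operatorname{dom}\psi\in[0,1[$.

If $s_0>0$, lower semicontinuity makes $\psi(s_0)$ finite, and the right derivative there is at least $-\gamma/s_0$. Then $\partial\psi(s_0)$ is a half-line, which is impossible. So $s_0=0$.

For general $y$, we obtain $\Phi(s(y-\beta e))\le\Phi(y)-\gamma\ln s$, and we let $\beta\searrow0$. ∎

THEOREM 3. Let $(\Phi_n)$ be penalties and put $\bar\gamma=\limsup\gamma(\Phi_n)\in[0,+\infty]$.

1. In every well behaved program, every diagonally stationary sequence satisfies $\limsup|f(x^n)-v|\le\bar\gamma$.
2. For any tolerances $\varepsilon_n>0$, there are a sharp program on $\mathbb R^3$ with finite continuous data, and points $x^n$, such that $d(0,\partial f_n(x^n))\le\varepsilon_n$ for large $n$ and $\limsup(f(x^n)-v)=\bar\gamma$.

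PROOF. 1. We may suppose that $\gamma_n=\gamma(\Phi_n)$ is bounded and that $c^n\in\partial f_n(x^n)$ with $c^n\to0$. Then $x^n\in S$. For $p\in S\cap\operatorname{dom}f$ and $0<s<1$, we have
$$G((1-s)x^n+sp)\le_{Y_+}(1-s)G(x^n).$$
Monotonicity of $\Phi_n$ and Lemma 2 give
$$s\langle c^n,p-x^n\rangle\le s\,(f(p)-f(x^n))-\gamma_n\ln(1-s).$$
Dividing by $s$ and letting $s\searrow0$, we obtain (1). Lemma 1 applies.

2. We choose pairs $(y^n,\mu^n)$ with $\mu^n\in\partial\Phi_n(y^n)$. If $\operatorname{dom}\Phi_n\not\subset-Y_+$ for infinitely many $n$, we take $y^n\notin-Y_+$ for these indices. This is possible with $y^n=y-\beta e$, where $y\in\operatorname{dom}\Phi_n\setminus(-Y_+)$ and $\beta$ is small. Otherwise we discard finitely many indices and arrange that
$$\min\{n,\gamma(\Phi_n)-1/n\}\le-\langle\mu^n,y^n\rangle\le\gamma(\Phi_n).$$
Apply Theorem 2. Since $\mu^n\in\partial\Phi_n(G(x^n))$, we have $\partial\mathcal L(x^n,\mu^n)\subset\partial f_n(x^n)$, and the assertion follows. ∎

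Let $\Delta(y)=d(y,-Y_+)-d(y,Y\setminus-Y_+)$ be the oriented distance. It is sublinear, 1-Lipschitzian and $Y_+$-nondecreasing. A *kernel* is a convex nonincreasing $C^1$ function $\theta$ on $]0,+\infty[$ with $\theta(0^+)=+\infty$, extended by $+\infty$ elsewhere. Set $\chi(s)=s|\theta'(s)|$. The associated barrier method is
$$f_n=f+r_n\,\theta\circ(-\Delta\circ G),\qquad r_n\searrow0^+.\tag{4}$$
The method of [10] is the case $\theta=-\ln$, in which $\chi=1$.

COROLLARY 2. The worst limiting error of the method (4) over well behaved programs is $0$ if $\chi$ is bounded on $]0,+\infty[$, and $+\infty$ otherwise.

PROOF. Let $\Phi=r\theta\circ(-\Delta)$ and $\mu\in\partial\Phi(y)$. Then $\langle\mu,y\rangle$ is the derivative of $s\mapsto r\theta(-s\Delta(y))$ at $s=1$, which is $-r\chi(-\Delta(y))$. Hence $\gamma(\Phi)=r\sup\chi$. ∎

REMARK 1. Theorem 3 has three further consequences.

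1. Quadratic, exact and exponential penalties, and shifted barriers, are finite at some infeasible points. Their worst error is therefore infinite.
2. Near the boundary, and up to an additive constant, the barrier of [10] is the largest penalty with a given gap. Indeed, let $\gamma(\Phi)\le r$. Lemma 2 shows that $\Phi(-e)$ is finite. If $-1\le\Delta(y)<0$, then $y\le_{Y_+}\Delta(y)e$, so
$$\Phi(y)\le\Phi(-e)-r\ln(-\Delta(y)).$$
3. On $Y=C[0,1]$, consider an integral barrier $\Phi(y)=r\int_0^1\theta(-y(\tau))\,d\tau$. Constant functions show that $\gamma(\Phi)\ge r\sup\chi$. If this is finite, then $\Phi$ is finite at the boundary point $y(\tau)=-\tau$. So no barrier of this form is both infinite on the whole boundary and of finite gap. The barrier of [10] has both properties.

## 5 The Case of Linear Conic Programming

The programs of Theorem 3 are nonlinear and depend on the method. We now construct linear programs which depend only on the cone.

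Let $K\subset\mathbb R^k$ be a closed convex pointed cone with nonempty interior. All norms are Euclidean. A *$K$-program* has finite dimensional $X$, linear $f$, affine $G=-(A_1,\dots,A_j)$, and $Y_+=K^j$ for some $j$. Its constraints are thus $A_i(x)\in K$.

We call $K$ *curved* if, near some point, its boundary is a $C^2$ hypersurface whose second fundamental form at that point is nonzero. Lorentz cones of dimension at least 3, semidefinite cones of order at least 2, and the exponential cone are curved.

From now on $e$ is a unit vector in $\operatorname{int}K$. Put
$$m(y)=\max\{a:y-ae\in K\},\qquad\bar m(x)=\min_i m(A_i(x)).$$
The function $m$ is finite, concave and positively homogeneous. It satisfies $m(y+ae)=m(y)+a$ and $K=\{m\ge0\}$. Since $y-m(y)e$ lies on the boundary of $K$, the function $\sigma=-\Delta\circ G$ satisfies
$$\kappa\,\bar m\le\sigma\le\bar m\quad\text{on }S\tag{5}$$
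with $\kappa=d(e,\mathbb R^k\setminus K)\in\,]0,1]$.

We use the following classical result.

THEOREM 4 (Klee [11]). A compact convex set of dimension at least two is a polytope if all its two-dimensional sections through a fixed relatively interior point are polygons.

LEMMA 3. If $K$ is not polyhedral, there are $u,h\in\mathbb R^k$ such that the convex function $\varphi(\xi)=-m(u+\xi h)$ is positive for $\xi>0$ and is $o(\xi)$ as $\xi\searrow0$. If $K$ is curved, one can have $\varphi(\xi)\sim\xi^2$.

PROOF. Apply Theorem 4 to a compact base of $K$ through $e$. Some planar section through $e$ has distinct extreme points $u_i$ converging to a point $u\ne u_i$, and $m(u_i)=m(u)=0$. Complete $e,u$ to a basis $e,u,h_0$ of the linear span of this section. With $\varphi_0(\xi)=-m(u+\xi h_0)$, we have for large $i$
$$u_i=\rho_i\big(u+\xi_ih_0+\varphi_0(\xi_i)e\big),\qquad\rho_i\to1,\quad0\ne\xi_i\to0.$$
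Passing to a subsequence and changing the sign of $h_0$ if necessary, assume $\xi_i>0$. Since the $u_i$ are extreme, $\varphi_0$ is not linear on any interval $[0,\varepsilon]$. So $h=h_0+\varphi_0'(0^+)e$ has the required properties.

If $K$ is curved, let $u$ be the point in the definition. By the implicit function theorem, $m$ is $C^2$ near $u$. Take for $h$ a suitably scaled tangent vector of nonzero curvature. ∎

Fix such $u,h$ and write $[a,b,\rho]=ae+bh+\rho u$. For $\rho>0$ we have $m[a,b,\rho]=a-\rho\varphi(b/\rho)$.

For each $\xi>0$, choose a linear majorant of $m$ which agrees with $m$ at $u+\xi h$. It takes the value $1$ at $e$, because $m(\pm e)=\pm1$. We obtain
$$m[a,b,\rho]\le a-\eta b+\omega\rho\qquad(\forall a,b,\rho\in\mathbb R),\tag{6}$$
where $\eta=\eta(\xi)\in\partial\varphi(\xi)$ and $\omega=\xi\eta-\varphi(\xi)\in[0,\xi\eta]$. The function $\eta$ is positive and nondecreasing, and tends to $0$ with $\xi$. If $\varphi(\xi)\sim\xi^2$, comparison with difference quotients gives $\eta\sim2\xi$ and $\omega\sim\xi^2$.

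LEMMA 4.

1. For all $V,\varepsilon>0$ there is $\bar w\in\mathbb R^2$ such that $m[0,\bar w]=-V$ and $m[0,w]\le-V+\varepsilon\|w-\bar w\|$ for all $w\in\mathbb R^2$.
2. For every $C>0$ there are arbitrarily small $\xi>0$ such that $\xi>C\varphi(\xi)$ and $\eta(\xi-C\varphi(\xi))\ge\eta(\xi)/2$.

PROOF. 1. Choose $\xi$ with $\eta+\omega\le\varepsilon$. Take $\bar w=(V/\varphi(\xi))(\xi,1)$ and use (6).

2. We follow the idea of Borel's growth lemma. When $C\eta(\xi)\le1/4$, we have $\xi-C\varphi(\xi)\ge\xi(1-C\eta(\xi))>0$. Suppose that the assertion fails throughout $]0,\xi_0]$, where $C\eta(\xi_0)\le1/4$. Define $\xi_{i+1}=\xi_i-C\varphi(\xi_i)$. Then $\eta(\xi_i)\le2^{-i}\eta(\xi_0)$, and consequently
$$\xi_i\ge\xi_0\prod_{j\ge0}(1-2^{-j-2})\ge\xi_0/2.$$
Monotonicity forces $\eta(\xi_0/2)=0$, a contradiction. ∎

The next proposition produces large regions in which moving away from the boundary requires increasing the objective.

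PROPOSITION 1. Let $K$ be nonpolyhedral, $0<\kappa\le1$ and $T=16/\kappa$. There is a sharp $K$-program with eight variables and five conic constraints, whose objective is a coordinate $t\ge\bar m$, with the following property for a sequence of positive pairs $(\delta,\alpha)\to(0,0)$:

$(P_{\delta,\alpha})$ There is $\bar x\in S$ with $\bar t=T$ and $\kappa\,\bar m(\bar x)\ge2\delta$, such that
$$\bar m(x)\le\delta\,(1+\alpha\|x-\bar x\|)\qquad\text{for all }x\in S\text{ with }t\le1 .$$

If $K$ is curved, there is such a program with seven variables which satisfies $(P_{\delta,\alpha})$ for all sufficiently small $\delta>0$ and all $\alpha>0$.

PROOF. The variables are $t,a,b\in\mathbb R$ and $w,w'\in\mathbb R^2$, together with $\rho\in\mathbb R$ in the general case. We minimize $t$, and take
$$A_1=te,\qquad A_2=[1-a,w],\qquad A_3=[b,w'].$$
The last two constraints, in the general case (I) and the curved case (II), are
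$$\begin{aligned}\text{(I)}\quad&A_4=[a,b,\rho],&&A_5=T^{-1}[a,b-t,\rho],\\ \text{(II)}\quad&A_4=[a,b,1],&&A_5=T^{-1}[a,b,1+t/T].\end{aligned}$$
Clearly $\bar m\le t$. A feasible point has $t\ge0$, and it stays feasible when $t$ is replaced by $0$, because $A_5$ then becomes $A_4/T$. The point $\bar x$ constructed below is strictly feasible. Hence both programs are sharp.

*Choice of $\bar x$.* In case (I), take a small $\xi$ given by Lemma 4 with $C=2T$, and put
$$\bar\rho=\frac1{2\varphi(\xi)},\qquad\beta=\eta(\xi),\qquad\alpha=\xi.$$
In case (II), take any small $\xi$ and any $\alpha>0$, and put $\bar\rho=1$ and $\beta=\xi^2/T$. In both cases let
$$\bar t=T,\qquad\bar a=\bar\rho\varphi(\xi)+\beta,\qquad\bar b=\xi\bar\rho,\qquad\delta=4\beta/T.$$
For small $\xi$ we have $\eta\le1/2$, $\bar a+\beta<1$ and $\bar b>\beta$. In case (I) the last inequality follows from $\bar b\ge1/(2\eta)$. Choose $\bar w$ and $\bar w'$ by the first part of Lemma 4, with $\varepsilon=\alpha\beta$ and with $V=1-\bar a-\beta$ and $V=\bar b-\beta$ respectively.

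*Lower bound at $\bar x$.* We have $m(A_1(\bar x))=T$ and $m(A_i(\bar x))=\beta$ for $i=2,3,4$. In case (I),
$$T\,m(A_5(\bar x))=\beta+\bar\rho\big(\varphi(\xi)-\varphi(\xi-T/\bar\rho)\big)\ge T\,\eta(\xi-2T\varphi(\xi))\ge T\beta/2.$$
In case (II), for small $\xi$,
$$T\,m(A_5(\bar x))=\beta+\varphi(\xi)-2\varphi(\xi/2)=\big(\tfrac1T+\tfrac12+o(1)\big)\xi^2\ge T\beta/2.$$
So $\kappa\,\bar m(\bar x)\ge\kappa\beta/2=2\delta$.

*Upper bound for $t\le1$.* Let $x\in S$ with $t\le1$, and put $H=1+\alpha\|x-\bar x\|$. The inequalities $m(A_2(x))\ge0$ and $m(A_3(x))\ge0$ give
$$a-\bar a\le\beta H,\qquad\bar b-b\le\beta H.$$
Since $\bar a-\eta\bar b+\omega\bar\rho=\beta$, inequality (6) yields
$$T\,m(A_5(x))\le\beta+(a-\bar a)+\eta(\bar b-b)+E\le\tfrac52\beta H+E.$$
In case (I), $E=\eta t+\omega(\rho-\bar\rho)\le\beta H$, because $0\le\omega\le\xi\eta=\alpha\beta$. In case (II), $E=\omega t/T\le\frac32\beta$ for small $\xi$. In both cases $\bar m(x)\le4\beta H/T=\delta H$.

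Finally, $(\delta,\alpha)\to(0,0)$ as $\xi\to0$ in case (I). In case (II), the smallness required of $\xi$ does not depend on $\alpha$, and $\delta=4\xi^2/T^2$ takes all small positive values. ∎

LEMMA 5. In a program of Proposition 1, let $\sigma$ be any continuous concave function on $S$ satisfying (5). Let $\theta$ be a kernel, and let $r>0$ satisfy $r|\theta'(1)|\le1$. Put $F=t+r\theta(\sigma)$ on $S$ and $F=+\infty$ elsewhere. Then $F$ is bounded below. If $(P_{\delta,\alpha})$ holds and
$$g:=\tfrac12\,r\chi(2\delta)>T,$$
there is a point $x$ with $t>1$ and $d(0,\partial F(x))\le g\alpha$.

PROOF. The function $F$ belongs to $\Gamma_0(X)$. On its domain, $\theta(\sigma)\ge\theta(t)\ge\theta(1)-|\theta'(1)|t$, so $F\ge r\theta(1)$. Thus $F+g\alpha\|\cdot-\bar x\|$ has a minimizer $x$, and $d(0,\partial F(x))\le g\alpha$.

Suppose that $t\le1$ at this minimizer. The tangent inequality for $\theta$ at $2\delta$, together with $(P_{\delta,\alpha})$, gives
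$$F(x)\ge r\theta(2\delta)+\frac g\delta\,(2\delta-\sigma(x))\ge r\theta(2\delta)+g-g\alpha\|x-\bar x\|.$$
But $\sigma(\bar x)\ge2\delta$, so $F(\bar x)\le r\theta(2\delta)+T$. Since $g>T$, this contradicts minimality. ∎

We can now describe the method (4) on linear conic programs.

THEOREM 5. Let $K\subset\mathbb R^k$ be a closed convex pointed cone with nonempty interior.

1. If $K$ is polyhedral, or if $\chi$ is bounded near $0$, then every diagonally stationary sequence of every well behaved $K$-program is minimizing.
2. If $K$ is not polyhedral, one sharp $K$-program in eight variables has the following property. Whenever $\chi(s)\to\infty$ as $s\searrow0$ and $\inf_n r_{n+1}/r_n>0$, some diagonally stationary sequence satisfies $f(x^n)>v+1$ for infinitely many $n$.
3. If $K$ is curved, one sharp $K$-program in seven variables has the following property. Whenever $\chi$ is unbounded near $0$, and for all $r_n\searrow0^+$ and all $\varepsilon_n>0$, there are points with $d(0,\partial f_n(x^n))\le\varepsilon_n$ and $f(x^n)>v+1$ for all large $n$.

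PROOF. 1. Write $f=\langle c,\cdot\rangle$, where we may assume $c\neq0$. Let $L$ be the linear part of $G$, and put $s_n=-\Delta(G(x^n))>0$. By the chain rule there are multipliers
$$\mu^n\in r_n|\theta'(s_n)|\,\partial\Delta(G(x^n))\subset Y_+^*\qquad\text{with}\qquad c+L^*\mu^n\to0.$$
Since $c\ne0$ and $\Delta$ is Lipschitzian, $|\theta'(s_n)|\to\infty$. Hence $s_n\to0$. If $\chi$ is bounded near $0$, then $\langle\mu^n,G(x^n)\rangle=-r_n\chi(s_n)\to0$, and Corollary 1 applies.

The polyhedral case is a standard closedness argument. Write $Y_+=\{y:\langle\nu_i,y\rangle\ge0,\ \forall i\}$ with finitely many unit vectors $\nu_i$. Then $\Delta=\max_i\langle\nu_i,\cdot\rangle$ on $-\operatorname{int}Y_+$. If $I_n$ is the set of indices attaining this maximum at $G(x^n)$, then
$$\mu^n\in\operatorname{cone}\{\nu_i:i\in I_n\},\qquad\sum_{i\in I_n}|\langle\nu_i,G(x^n)\rangle|\to0.\tag{7}$$
The cones $L^*\operatorname{cone}\{\nu_i:i\in I\}$ are closed and finite in number. So, for large $n$, the one with $I=I_n$ contains $-c$. For each such $I$, fix $\mu_I\in\operatorname{cone}\{\nu_i:i\in I\}$ with $c+L^*\mu_I=0$. The function $\mathcal L(\cdot,\mu_I)$ is constant and at most $v$. By (7),
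$$0\le f(x^n)-v\le-\langle\mu_{I_n},G(x^n)\rangle\to0.$$

2. Take program (I) with $\kappa=d(e,\mathbb R^k\setminus K)$, and let $(\delta_i,\alpha_i)\to(0,0)$ be the pairs of Proposition 1. Put $q=\inf r_{n+1}/r_n$. For large $i$, let $n_i$ be the last index $n$ such that $r_n\chi(2\delta_i)>2T$. Then $n_i\to\infty$, and we may assume that $(n_i)$ is strictly increasing. Also $r_{n_i}\chi(2\delta_i)\le2T/q$.

Lemma 5, with $\sigma=-\Delta\circ G$, gives points $x^{n_i}$ such that
$$f(x^{n_i})>1,\qquad d(0,\partial f_{n_i}(x^{n_i}))\le T\alpha_i/q\to0.$$
For the other large $n$, let $x^n$ minimize $f_n+\|\cdot\|/n$. Such a point exists because $f_n$ is bounded below. The resulting sequence is diagonally stationary.

3. Take program (II) with the same $\kappa$. For each large $n$, choose a small $\delta$ with $g=\frac12r_n\chi(2\delta)>T$. Apply Lemma 5 with $\alpha=\varepsilon_n/g$. ∎

In the approximate Karush-Kuhn-Tucker conditions of [1], multipliers are supported on nearly active constraints, but the complementarity product is not controlled. Accordingly, call $(x^n)\subset S$ an *AKKT sequence* if there are $\mu^n\in Y_+^*$ and $\tilde y^n\in-Y_+$ such that
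$$d(0,\partial\mathcal L(x^n,\mu^n))\to0,\qquad\langle\mu^n,\tilde y^n\rangle=0,\qquad G(x^n)-\tilde y^n\to0.$$

COROLLARY 3. The cone $K$ is polyhedral if and only if every AKKT sequence of every well behaved $K$-program is minimizing.

PROOF. If $K$ is polyhedral, then (7) holds with $I_n=\{i:\langle\nu_i,\tilde y^n\rangle=0\}$, and the preceding argument applies.

Otherwise, use program (I) and Lemma 5 with $\sigma=\bar m$ and $\theta(s)=1/s$. For the pairs $(\delta_n,\alpha_n)$ of Proposition 1, take $r_n=8T\delta_n$, so that $g=2T$. We obtain points $x^n$ with $f(x^n)>1$ and $s_n=\bar m(x^n)>0$. By the chain rule, there are supergradients $\nu^n$ of $(y_i)\mapsto\min_i m(y_i)$ at $-G(x^n)$ such that $\mu^n=r_ns_n^{-2}\nu^n$ satisfies $\nabla_x\mathcal L(x^n,\mu^n)\to0$.

The $\nu^n$ form a bounded subset of $Y_+^*$. Since $\nabla f\neq0$ and $r_n\to0$, it follows that $s_n\to0$. With $\mathbf e=(e,\dots,e)$, we have $\langle\nu^n,\mathbf e\rangle=1$ and $\langle\nu^n,G(x^n)\rangle=-s_n$. So $\tilde y^n=G(x^n)+s_n\mathbf e\in-Y_+$ makes $(x^n)$ an AKKT sequence, and it is not minimizing. ∎

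REMARK 2.

1. The proofs of parts 2 and 3 of Theorem 5 use only the concavity and continuity of $\sigma$, and (5). They therefore apply to the barriers $\sum_i d(A_i(x),\mathbb R^k\setminus K)^{-p}$ with $p>0$, and to $\sum_i\operatorname{tr}A_i(x)^{-p}$ in the semidefinite case. Each is a constant multiple of $\sigma^{-p}$ for such a $\sigma$. The constant $\kappa$, and hence the program, then depends on $p$.
2. For curved cones, parts 1 and 3 characterize the admissible kernels completely. For nonpolyhedral cones which are not curved, we have not determined whether the stronger conclusion of part 3 holds.
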